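# THE LIFETIME OF A BRANCHING PARTICLE FILTER FOR A BROWNIAN SIGNAL IN NOISY IMAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian signal in $\mathbb R^d$ is observed as a spot of brightness $\beta$ in space-time white noise. The profile of the spot is smooth, radial, nonnegative and compactly supported. We approximate the unnormalized filter by the hybrid system of Crisan and Xiong, which starts with $n$ particles and branches at intervals of order $n^{-2\alpha}$, $0<\alpha<1$. We prove that the relative error stays small up to time $n^{(1-\alpha)\tau+o(1)}$ and no longer, and we identify $\tau$. For $d\le2$ it equals $1$. For $d\ge3$ it equals $1$ for faint signals, decreases continuously to $2/d$ as $\beta$ rises to the detection threshold, and returns to $1$ immediately above it. We also prove that, up to and including the threshold, no unbiased online scheme with $n$ atoms lasts beyond time $n^{\tau+o(1)}$.

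2020 *Mathematics Subject Classification.* Primary: 60G35; Secondary: 65C35, 60H15, 60K37.

*Key words and phrases.* Branching particle filter, Zakai equation, long time behaviour, directed polymer.

## 1. Introduction

The error of a branching particle filter is well understood on a fixed time interval. The exact rate for the filter of [8] was found in [7]. Crisan and Xiong [9] proved a central limit theorem for a weighted version, in a framework where the observation may be a random measure in space and time. The constants in their bounds grow exponentially with the length of the interval. We ask for how long the filter actually remains accurate when it is fed such an observation. For particle filters in mixing models, the likelihood estimate lasts for a time proportional to the number of particles [1, 5]. The simplest translation invariant model in the framework of [9] behaves differently.

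We begin with the model. Fix a radial function $\rho\in C_c^\infty(\mathbb R^d)$, supported in the unit ball, with $\rho\ge0$ and $\int\rho^2=1$. Let $\beta>0$, $H=L^2(\mathbb R^d)$ and $h(x)=\beta\rho(\cdot-x)\in H$. The signal $X$ is a standard Brownian motion started at $0$, and the observation is
$$Y_t=\int_0^th(X_s)\,ds+W_t,$$
where $W$ is an independent $H$-cylindrical Brownian motion. We write $P_0,\mathbb E_0$ for this law, $\mathcal G_t=\sigma(Y_s:s\le t)$, and $\pi_t$ for the conditional law of $X_t$ given $\mathcal G_t$. Under the reference law $P$, with expectation $\mathbb E$, the process $Y$ is a cylindrical Brownian motion independent of $X$.

Let $\mathbf E$ denote the average over an auxiliary Brownian path $\omega$, and put
$$M_{s,t}(\omega)=\exp\Big(\int_s^th(\omega_r)\,dY_r-\tfrac12\beta^2(t-s)\Big),\qquad Q_{s,t}f(x)=\mathbf E\big[M_{s,t}(\omega)f(\omega_t)\,\big|\,\omega_s=x\big].$$
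The solution of the Zakai equation is $V_t=\delta_0Q_{0,t}$. Its mass $Z_t=\langle V_t,1\rangle$ is the likelihood ratio $dP_0/dP$ on $\mathcal G_t$, and $\pi_t=V_t/Z_t$.

Next we recall the hybrid filter of [9]. Let $0\le\alpha<1$ and
$$\delta=1/\lceil n^{2\alpha}\rceil,\qquad t_j=j\delta,\qquad N=n\sqrt\delta\asymp n^{1-\alpha}.$$
The rounding makes every integer a branching time. We start with $m_0=n$ particles at the origin. During $[t_{j-1},t_j]$ the $m_{j-1}$ particles $X^i$ move as independent Brownian motions. Set
$$M^i_j=M_{t_{j-1},t_j}(X^i),\qquad \bar M_j=\frac1{m_{j-1}}\sum_iM_j^i,\qquad \tilde M^i_j=M^i_j/\bar M_j .$$
At time $t_j$ the particles are independently replaced by $\xi_j^i\in\{\lfloor\tilde M_j^i\rfloor,\lfloor\tilde M_j^i\rfloor+1\}$ offspring. The conditional mean of $\xi^i_j$ is $\tilde M^i_j$, so its conditional variance is $\gamma_j^i=\{\tilde M_j^i\}(1-\{\tilde M_j^i\})$. With $\eta_j=n^{-1}\bar M_1\cdots\bar M_j$, the approximations are
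$$V^n_t=\eta_j\sum_{i\le m_j}M_{t_j,t}(X^i)\,\delta_{X^i_t}\quad(t_j\le t<t_{j+1}),\qquad \pi^n_t=V^n_t/\langle V^n_t,1\rangle .$$
If $\mathcal H_t$ is generated by $Y$ and the particles up to time $t$, then
$$\mathbb E[V^n_t\mid Y,\mathcal H_s]=V^n_sQ_{s,t}.\tag{1.1}$$

The answer is expressed through
$$\Lambda(q)=\lim_{t\to\infty}t^{-1}\log\mathbb EZ_t^q,\qquad q^*(\beta)=\sup\{q\ge1:\Lambda(q)=0\}.$$
For $d\geq3$, Theorem 3.5 gives thresholds $0<\beta_2<\beta_c<\infty$ such that $q^*$ decreases continuously from $2$ to $1+2/d$ on $[\beta_2,\beta_c]$. For $d\le2$ we put $\beta_2=\beta_c=0$. The number $\beta_c$ is the detection threshold: the observation can be distinguished from pure noise with vanishing error when $\beta>\beta_c$, and cannot when $\beta<\beta_c$. Define
$$\tau=\begin{cases}1,&\beta\le\beta_2,\\ q^*(\beta)-1,&\beta_2<\beta\le\beta_c,\\ 1,&\beta>\beta_c.\end{cases}\tag{1.2}$$

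Let $\varepsilon>0$ and let $T=T_n$ be integers. We prove the following as $n\to\infty$, under the true law $P_0$.

* If $T\le N^{\tau-\varepsilon}$, the relative error of $V_T^n$ and the error of $\pi^n_T$ tend to zero in mean, for bounded test functions (Theorem 4.3).
* If $\alpha>0$ and $T\ge N^{\tau+\varepsilon}$, then $\langle V_T^n,1\rangle/Z_T\to0$ in probability (Theorem 5.3). The accumulated squared error of $\pi^n$ in predicting the image passes from $0$ to $\infty$ at the same exponent (Theorem 5.4).
* If $\beta\le\beta_c$ and $T\ge n^{\tau+\varepsilon}$, the likelihood estimate of *every* unbiased online scheme with at most $n$ atoms collapses in the same way (Theorem 5.1).

Thus a stronger signal can shorten the life of the filter by a power of $n$. At $\beta=\beta_c$, an unbiased online scheme needs $T^{d/2+o(1)}$ particles to reach time $T$, whatever its proposals and resampling rule, and the hybrid filter with $\alpha=0$ attains this. For every larger $\beta$, $T^{1+o(1)}$ particles are enough.

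The closest results on particle filters known to us are the linear laws of [1, 5], and the nearly logarithmic lower bound for myopic particle methods proved in [12] for a different, worst case problem. Lattice versions of our model appear in physics as the planted directed polymer [17, 19]. Under $P$, the process $Z_t$ is the polymer partition function of [20]. Survival of independently branching particles in a polymer environment is studied in [11]. Here the particles interact through the normalization, and the environment contains the signal.

For lattice polymers, the counterpart of Theorem 3.5 is due to Junk [13, 14] and Junk and Lacoin [15, 16], with $\beta_c>\beta_2$ coming from [2, 3, 4]. We need it in continuous space and include a proof. Lemmas 2.3, 2.4 and 3.2 adapt ideas of [15]. The recursion in Lemma 3.3 is modelled on [10], the use of hypercontractivity follows [14], and the truncation in Theorem 4.3 is in the spirit of [6].

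Section 2 contains estimates for the Zakai equation, and Section 3 determines the behaviour of $q^*$. Convergence before the critical time is proved in Section 4, and breakdown after it in Section 5. The letters $K$ and $c$ stand for positive constants, independent of $n$ and of time, which may change from line to line.

## 2. Preliminary results

In this section and the next we work under $P$, and $\|\cdot\|_q$ is the norm of $L^q(P)$. The operators $Q_{s,t}$ satisfy $Q_{r,s}Q_{s,t}=Q_{r,t}$, are independent over disjoint intervals, and are stationary in space and time. Their mean is the heat semigroup $S_{t-s}$, with kernel $\phi_{t-s}$.

For a finite measure $\nu$ put $V^\nu_t=\nu Q_{0,t}$ and $Z^\nu_t=\langle V_t^\nu,1\rangle$. Then $Z^\nu$ is a martingale with $dZ^\nu_t=\langle V^\nu_t,h\rangle dY_t$. When $\nu$ is the standard Gaussian law we write $\tilde V,\tilde Z$. A *cube* is one of the sets $C_k=k+[0,1)^d$, $k\in\mathbb Z^d$, and
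$$\nu[k]=\nu(C_k),\qquad\nu^*=\max_k\nu[k],\qquad w_k(x)=e^{-|x-k|}.$$
For two functions, $\langle f,g\rangle=\int fg\,dx$.

Let $R(x)=\int\rho(u)\rho(u+x)du$. For fixed paths,
$$\|M_{0,t}(\omega)\|_q=e^{(q-1)\beta^2t/2},\qquad \mathbb E M_{0,t}(\omega)M_{0,t}(\omega')=\exp\Big(\beta^2\!\int_0^t\!R(\omega_s-\omega'_s)ds\Big).\tag{2.1}$$
Minkowski's inequality gives $\|Z^\nu_t\|_q\le\|Z_t\|_q$ for probability measures $\nu$. Hence $\|Z_t\|_q$ is submultiplicative and $\Lambda$ exists. It is convex, with $0\le\Lambda(q)\le q(q-1)\beta^2/2$. It is therefore continuous on $[1,\infty)$ and vanishes exactly for $q\le q^*$.

For $\beta<\beta'$, split the noise of strength $\beta'$ into independent noises of strengths $\beta$ and $(\beta'^2-\beta^2)^{1/2}$. Conditioning on the first, the inequalities of Jensen and Minkowski give, for $g\ge0$,
$$\|\langle\nu,Q^\beta_{0,t}g\rangle\|_q\le\|\langle\nu,Q^{\beta'}_{0,t}g\rangle\|_q\le e^{(q-1)(\beta'^2-\beta^2)t/2}\|\langle\nu,Q^\beta_{0,t}g\rangle\|_q.\tag{2.2}$$

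**Lemma 2.1.** *(i) For $q\ge1$ we have $c\|Z_t\|_q\le\|\tilde Z_t\|_q\le\|Z_t\|_q$ and $t^{-1}\log\mathbb E(\tilde V_t^*)^q\to\Lambda(q)$.*

*(ii) Let $\Phi(\mu)$ be $\langle\mu,1\rangle^q$ or $(\mu^*-u)^+$. If $\nu$ has mass $v$ and is carried by one cube, then for $s\ge2$,*
$$\mathbb E\Phi(V^\nu_{s+t})\ge\mathbb E\Phi(cs^{-d/2}v\tilde V_t).$$

*Proof.* Condition on the noise after time $1$. Minkowski's inequality and (2.1) give $\|Z_t\|_q\le\|Z_{t+1}\|_q\le K\|\tilde Z_t\|_q$. They also give $\|\tilde V_t(|x|>At)\|_q\le\frac12$ for large $A$ and $t$. Thus $1\le\|\tilde Z_t\|_q\le Kt^d\|\tilde V^*_t\|_q+\frac12$. Since $\tilde V_t^*\le\tilde Z_t$, (i) follows.

For (ii), condition on the noise after time $s$ and apply Jensen's inequality, which replaces $V^\nu_s$ by $\nu S_s$. If $\nu$ is carried by $C_k$, the density of $\nu S_s$ is at least $cs^{-d/2}v\,\phi_1(\cdot-k)$. ∎

**Lemma 2.2.** *For $1\le p\le2$, a finite measure $\nu$ and a function $g\geq0$,*
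$$\mathbb E|\langle\nu,(Q_{0,1}-S_1)g\rangle|^p\le K\sum_k\langle\nu,w_k\rangle^p\langle w_k,g\rangle^p,$$
*with $K$ locally bounded in $\beta$. In particular $\operatorname{Var}Z_1^\nu\le K\sum_k\nu[k]^2$.*

*Proof.* Put $F_s(z)=(\nu S_s)(z)\,S_{1-s}g(z)$. By (2.1), the second moment is at most
$$K\int_0^1\!\!\iint R(z-z')F_s(z)F_s(z')\,dz\,dz'ds\le K\int_0^1\sum_k\Big(\int_{C_k}F_s\Big)^2ds .$$
Since $\phi_s(x)\le Ke^{-|x|}\phi_{2s}(x)$ for $s\le1$, we have $\int_{C_k}F_s\le K\langle\nu,w_k\rangle\langle w_k,g\rangle$. This proves the case $p=2$. The other cases follow from Jensen's inequality and the subadditivity of $x^{p/2}$. For the last claim, Young's inequality gives $\sum_k\langle\nu,w_k\rangle^p\le K\sum_k\nu[k]^p$. ∎

**Lemma 2.3.** *If $r\geq1$ and $\Lambda(r)=0$, then $\Gamma_t=\sum_kV_t[k]^r$ satisfies $\mathbb E\Gamma_\sigma\le K$ for all bounded integer valued stopping times $\sigma$.*

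*Proof.* Let $\sigma\le s$. Split $V_\sigma$ into its restrictions to cubes. The superadditivity of $x^r$ and Lemma 2.1 give
$$\mathbb EZ^r_{s+2+t}\ge\mathbb EZ^r_{\sigma+2+t}\ge c\,\mathbb E\Gamma_\sigma\,\mathbb EZ_t^r$$
for all $t$. If $c\,\mathbb E\Gamma_\sigma>1$, iteration yields $\Lambda(r)>0$. ∎

The next lemma bounds from below the chance that noise alone amplifies a small mass in a short time.

**Lemma 2.4.** *Let $q^*<\infty$ and $\varepsilon>0$. There is $A$ such that the following holds for all large $U$, with $\ell=\lceil A\log U\rceil$. If $\nu$ has mass $v$, is carried by one cube, and $v\le u\le Uv$, then*
$$\mathbb E\big((V^\nu_\ell)^*-u\big)^+\ge U^{-\varepsilon}u\,(v/u)^{q^*}.\tag{2.3}$$
*Moreover, for every probability measure $\nu$,*
$$\mathbb E(Z^\nu_\ell-2)^+\ge cU^{-\varepsilon}\sum_{k:\,\nu[k]\ge2/U}\nu[k]^{q^*}.\tag{2.4}$$

*Proof.* Let $q=q^*+\varepsilon/2$, and choose $r\in(q^*,q)$ at which $\Lambda$ is differentiable. Then $\Lambda(r)>0$ and $a=\Lambda'(r)>0$. By Lemma 2.1(i) and Chebyshev's inequality at exponents near $r$, we have $t^{-1}\log\tilde V_t^*\to a$ in probability under the law tilted by $(\tilde V^*_t)^r$. So for $0<\kappa<a$ and large $t$,
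$$\mathbb E\big[\tilde V_t^*;\ \tilde V^*_t\ge e^{(a-\kappa)t}\big]\ge e^{-(r-1)(a+\kappa)t}.$$
Take $\kappa$ small and define $t$ by $e^{(a-\kappa)t}=2y$. For all large $y$ we obtain a time $t\le A_0\log y$ with $\mathbb E(\tilde V_t^*-y)^+\ge y^{1-q}$.

Now let $A=2A_0$, $\lambda=c\ell^{-d/2}$ and $y=u/(\lambda v)$. When $U$ is large, $y$ is large and $t\le\ell-2$. By Lemma 2.1(ii), the left side of (2.3) is at least
$$\lambda vy^{1-q}=\lambda^qu(v/u)^q\ge\lambda^qU^{-\varepsilon/2}u(v/u)^{q^*}.$$
This proves (2.3). Since $(z-2)^+$ is superadditive on $[0,\infty)$, summing (2.3) over cubes with $u=2$ gives (2.4). ∎

We shall repeatedly use the fact that a nonnegative variable $z$ of mean one satisfies
$$1-\mathbb E\sqrt z=\tfrac12\mathbb E(\sqrt z-1)^2\ge c\,\mathbb E(z-2)^++c\,P(z<\tfrac12).\tag{2.5}$$

**Lemma 2.5.** *Let $\bar q=q^*\wedge2$ and $b,\varepsilon>0$. There is $A$ such that, for all large $L$ and all $t\ge A\log L$,*
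$$\mathbb E\sqrt{Z^\nu_t}\le1-L^{1-\bar q-\varepsilon}$$
*whenever the probability measure $\nu$ gives mass at least $b$ to a union of at most $L$ cubes.*

*Proof.* The left side is nonincreasing in $t$. Suppose $q^*\le2$ and take $U=4L/b$. The cubes of the union with $\nu[k]\ge2/U$ carry mass at least $b/2$. By convexity the sum in (2.4) is at least $cL^{1-q^*}$. Now use (2.4), with $\varepsilon/2$ in place of $\varepsilon$, and (2.5).

If $q^*>2$, Itô's formula and the Cauchy–Schwarz inequality give
$$1-\mathbb E\sqrt{Z^\nu_1}\ge\frac18\int_0^1\mathbb E\frac{|\langle V^\nu_s,h\rangle|_H^2}{(Z_s^\nu)^{3/2}}\,ds\ge c\int_{1/2}^1|\langle\nu S_s,h\rangle|^2_H\,ds .$$
The last integrand is $\beta^2\iint S_{2s}R(x-y)\nu(dx)\nu(dy)\ge c\sum_k\nu[k]^2\ge c/L$. ∎

## 3. The critical exponent

We first show that moments of order below $q^*$ grow more slowly than any power.

**Lemma 3.1.** *If $1<p<q^*\le2$ and $\varepsilon>0$, then $\mathbb EZ_t^p\le Kt^\varepsilon$ for $t\ge1$.*

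*Proof.* Let $r=q^*$, let $t$ be a large integer and let $u\ge2$. With $\Gamma$ as in Lemma 2.3, let $\sigma$ be the first integer $j$ with $\Gamma_j>u^r$. Then $P(\sigma\le t)\le Ku^{-r}$.

Apply (2.3) with $U=ut$. On $\{j<\sigma\}$ every cube has $V_j[k]\le u$. Since $(x^r-u^r)^+\ge u^{r-1}(x-u)^+$, superadditivity gives on this event
$$\mathbb E[(\Gamma_{j+\ell}-u^r)^+\mid\mathcal G_j]\ge U^{-\varepsilon}\!\!\sum_{k:V_j[k]\ge1/t}\!\!V_j[k]^r\ge U^{-\varepsilon}u^{r-2}\Big(\sum_kV_j[k]^2-\frac{Z_j}t\Big).$$
Let $\sigma_i$ be the first $j\equiv i\pmod\ell$ with $\Gamma_j>u^r$. If $j\equiv i$, $j<\sigma$ and $\Gamma_{j+\ell}>u^r$, then $\sigma_i=j+\ell$. Therefore
$$\sum_{j<t}\mathbb E[(\Gamma_{j+\ell}-u^r)^+;j<\sigma]\le\sum_{i<\ell}\mathbb E\Gamma_{\sigma_i\wedge(t+\ell)}\le K\ell .$$
By Lemma 2.2, $\mathbb E(Z_{t\wedge\sigma}-1)^2\le K(1+\ell U^\varepsilon u^{2-r})$. Hence $P(Z_t>u)\le Ku^{-r}(ut)^{2\varepsilon}$. Take $2\varepsilon<r-p$ and integrate against $u^{p-1}du$. ∎

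**Lemma 3.2.** *If $q^*\le2$ and $q^*<1+2/d$, then $\mathbb E\sqrt{Z_t}$ decays faster than every power of $t$, and $q^*=1$.*

*Proof.* Choose $a>d/2$ and $\varepsilon>0$ with $a(q^*-1+\varepsilon)<1$. Let $L=t^a$, and let $B$ be the largest centred box with equal sides made of at most $L$ cubes. For $s\le t$, the probability $\mathbf P(\omega_s\notin B)$ decays faster than every power of $t$, uniformly in $s$. Apply Lemma 2.5 to $\pi_s$ on $\{\pi_s(B)\ge\frac12\}$, with $\ell=\lceil A\log L\rceil$. On the complement $Z_s\le2V_s(B^c)$, so
$$\mathbb E\sqrt{Z_{s+\ell}}\le(1-L^{1-q^*-\varepsilon})\,\mathbb E\sqrt{Z_s}+\sqrt{2\,\mathbf P(\omega_s\notin B)}.$$
Iterating $\lfloor t/\ell\rfloor$ times proves the decay. If $q^*>1$, this decay, Lemma 3.1 and Hölder's inequality would give $\mathbb EZ_t\to0$, which is false. ∎

**Lemma 3.3.** *If $1+2/d<q^*(\beta)\le2$ and $1<p<q^*(\beta)$, then $\sup_t\mathbb EZ_t^p<\infty$ for some brightness $\beta'>\beta$.*

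*Proof.* Put $\vartheta=d(p-1)/2-1$. We may take $p$ so close to $q^*$ that $d(q^*-p)/2<\vartheta\wedge1$. Define
$$a_j=\sum_k\mathbb E\langle w_0,Q_{0,j}w_k\rangle^p,\quad \kappa_j=\sum_k\langle w_0,S_jw_k\rangle^p,\quad\Sigma_t=\sum_{j\le t}a_j,\quad\bar\kappa_j=\sum_{i\ge j}\kappa_i .$$
Then $a_j\le e^{Kj}\kappa_j<\infty$ and $\bar\kappa_j\le K(1+j)^{-\vartheta}$.

*Step 1: a bound on $\Sigma_t$.* Let $\nu$ be the probability measure proportional to $w_0\,dx$, so that $a_j\le K\mathbb E\sum_kV^\nu_j[k]^p$. Apply (2.4) to $V_j^\nu/Z_j^\nu$ with $U=t^{d/2}$, and use $z^p-1-p(z-1)\ge c(z-2)^+$. Treating separately the cubes of relative mass below $2/U$, we get
$$\mathbb E\sum_kV^\nu_j[k]^p\le KU^{q^*-p+\varepsilon}\,\mathbb E\big[(Z^\nu_{j+\ell})^p-(Z^\nu_j)^p\big]+KU^{1-p}\,\mathbb E(Z^\nu_j)^p .$$
Here $U^{1-p}\le1/t$. Summing over $j\le t$ and using Lemma 3.1 shows that $\Sigma_t\le t^{d(q^*-p)/2+o(1)}$. Consequently the numbers
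$$\Delta_r=\bar\kappa_r+\sum_{i<r}a_i\bar\kappa_{r-i-1}$$
satisfy
$$\frac1t\sum_{r=1}^t\Delta_r\le\frac Kt(1+\Sigma_t)\sum_{j\le t}(1+j)^{-\vartheta}\to0.\tag{3.1}$$

*Step 2: a finite volume criterion.* Write $D_i=Q_{i,i+1}-S_1$. For $r\le j$,
$$Q_{0,r}=S_r+\sum_{i<r}Q_{0,i}D_iS_{r-i-1},\qquad Q_{r,j}=S_{j-r}+\sum_{r\le i<j}S_{i-r}D_iQ_{i+1,j}.$$
These are sums of forward and backward martingale differences, respectively. Martingale differences $\zeta_i$ satisfy $\mathbb E|\sum\zeta_i|^p\le2\sum\mathbb E|\zeta_i|^p$ for $1\le p\le2$ [23]. If $g\ge0$ is independent of the noise before time $r$, the first expansion and Lemma 2.2 therefore give
$$\mathbb E\langle w_0,Q_{0,r}g\rangle^p\le K\mathbb E\langle w_0,S_rg\rangle^p+K\sum_{i<r}\sum_k\mathbb E\langle w_0,Q_{0,i}w_k\rangle^p\,\mathbb E\langle w_k,S_{r-i-1}g\rangle^p.\tag{3.2}$$
In the same way, the second expansion gives
$$\sum_l\mathbb E\langle w_k,S_mQ_{r,j}w_l\rangle^p\le K\kappa_{m+j-r}+K\sum_{r\le i<j}\kappa_{m+i-r}\,a_{j-i-1}.$$
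The sum of the right side over $r\le j\le t$ is at most $K\bar\kappa_m(1+\Sigma_t)$. Take $g=Q_{r,j}w_l$ in (3.2) and sum over $l$ and $j$:
$$\Sigma_t\le\Sigma_{r-1}+K_1\Delta_r(1+\Sigma_t).$$
This inequality holds for every brightness in $[\beta,\beta+1]$, with one constant $K_1$.

By (3.1) we can fix $r$ with $K_1\Delta_r<\frac12$ at $\beta$. By (2.2) this persists at some $\beta'>\beta$, where therefore $\Sigma_\infty<\infty$. Now (3.2) with $g=1$ bounds $\langle w_0,Q_{0,t}1\rangle$ in $L^p$, uniformly in integer $t$. Since $\phi_1\le Kw_0$, Lemma 2.1(i) completes the proof. ∎

**Lemma 3.4.** *If $d\ge3$, there is $\beta_2>0$ with $q^*(\beta_2)=2$.*

*Proof.* Let $\beta_2^{-2}$ be the top eigenvalue of the compact operator $R^{1/2}(-\Delta)^{-1}R^{1/2}$, and let $e\ge0$ be its radial eigenfunction. Take $\beta=\beta_2$. The function $G=(-\Delta)^{-1}R^{1/2}e$ is smooth and positive, and $\Delta G+\beta^2RG=0$. After normalization, $G=|x|^{2-d}$ for $|x|\ge2$. By (2.1), the quantity $\mathbb E\iint G(x-y)\tilde V_t(dx)\tilde V_t(dy)$ is constant in $t$. It dominates $c\,\mathbb E(\tilde V_t^*)^2$, so $\Lambda(2)=0$. It remains to prove $\Lambda(2+\varepsilon)>0$ for each $\varepsilon>0$.

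For large $L$ put
$$\theta(x)=e^{-\sqrt{1+|x|^2}/L},\qquad z_L=\int G^2\theta^2,\qquad\varphi=G\theta/\sqrt{z_L},\qquad b=\nabla\log\varphi .$$
The field $b$ is bounded and Lipschitz. Integration by parts gives
$$\int(\beta^2R-|b|^2)\varphi^2=-z_L^{-1}\int G^2|\nabla\theta|^2\ge-L^{-2}.\tag{3.3}$$
Let $\mathbf Q$ denote the law of, and expectation for, the pair
$$d\omega=dB+b(D)dt,\qquad d\omega'=dB'-b(D)dt,\qquad D=\omega-\omega',$$
where $B,B'$ are independent Brownian motions, $\omega_0=0$, and $\omega'_0$ has law $\nu=\varphi^2dx$. Then $D$ is stationary and reversible, with generator $\Delta+2b\cdot\nabla$. It is independent of $B+B'$, and $2\omega=D-D_0+B+B'$.

By reversibility, $v(s)=\mathbf Q[b(D_0)\cdot b(D_s)]$ is nonnegative and nonincreasing. Fix $s_0>0$, let $I=\int_0^{s_0}v^2$, and set
$$\zeta_t=-\frac1d\int_{t-s_0}^tv(t-r)\,d\omega_r\quad(t\ge s_0),\qquad\zeta_t=0\quad(t<s_0).$$
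For $t\geq s_0$, reversing time at $t$ gives $\mathbf Q[\zeta_t\cdot b(D_t)]=I/d$. Next write $\int v(t-r)dD_r$ using the equation of $D$, and again using that of its reversal, as in [18]. The drift terms have opposite signs. So this integral is half the difference of two martingale integrals, each of second moment $2dI$. It follows that $\mathbf Q|\zeta_t|^2\le I/d$.

Let $\mathcal E=\exp(\int_0^t\zeta\cdot d\omega-\frac12\int_0^t|\zeta|^2ds)$, so that $\mathbf E\,\mathcal E\le1$. As in [3], consider $F(\omega)=\mathbb E[M_{0,t}(\omega)Z_t^\nu]$. The inequalities of Jensen and Hölder give
$$\mathbf EF^{1+\varepsilon}\le\mathbb E[Z_t(Z_t^\nu)^{1+\varepsilon}]\le\mathbb EZ_t^{2+\varepsilon}.$$
With $\kappa=\varepsilon/(1+\varepsilon)$, we conclude that
$$\frac{\log\mathbb EZ_t^{2+\varepsilon}}{1+\varepsilon}\ge\log\mathbf E[F\mathcal E^\kappa]\ge\int_0^t\mathbf Q\Big[(\beta^2R-|b|^2)(D_s)+\kappa\big(\zeta_s\cdot b(D_s)-\tfrac12|\zeta_s|^2\big)\Big]ds .$$
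The last step uses (2.1), Girsanov's theorem and Jensen's inequality. Let $t\to\infty$ and then $s_0\to\infty$. By (3.3),
$$\frac{\Lambda(2+\varepsilon)}{1+\varepsilon}\ge-L^{-2}+\frac\kappa{2d}\int_0^\infty v^2.\tag{3.4}$$

We bound the integral through the Laplace transform $\hat v$. By the variational formula for the resolvent, every smooth compactly supported vector field $\chi\not\equiv0$ satisfies
$$\hat v(\lambda)\ge\Big(\int b\cdot\chi\,\varphi^2\Big)^2\Big/\int(\lambda|\chi|^2+|\nabla\chi|^2)\varphi^2 .$$
For $2\le r\le L$ take $\lambda=r^{-2}$ and $\chi(x)=-\chi_0(|x|/r)\,x/|x|$, where $\chi_0\ge0$ is a fixed bump supported in $[1,2]$. On the support of $\chi$ we have $-b\cdot x/|x|\ge c/r$ and $\varphi^2\asymp r^{4-2d}/z_L$. Hence $\hat v(r^{-2})\ge cr^{4-d}/z_L$. The Laplace transform is bounded on $L^2(0,\infty)$, so
$$\int_0^\infty v^2\ge cz_L^{-2}\int_2^Lr^{5-2d}dr .$$
For $d=3$ we have $z_L\le KL$, and the right side is at least $cL^{-2}\log L$. For $d\ge4$ we have $z_L\le K\log L$, and it is at least $c(\log L)^{-2}$. In both cases (3.4) is positive for large $L$. ∎

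**Theorem 3.5.** *If $d\le2$, then $q^*=1$ for all $\beta>0$. If $d\ge3$, there is $\beta_c\in(\beta_2,\beta_2\sqrt{d/2}\,]$ such that $q^*\ge2$ on $(0,\beta_2]$, $q^*$ decreases continuously and strictly from $2$ to $1+2/d$ on $[\beta_2,\beta_c]$, and $q^*=1$ on $(\beta_c,\infty)$. Moreover, with $\beta_c=0$ when $d\le2$:*

*(a) if $\beta\le\beta_c$, $1<p<q^*\wedge2$ and $\varepsilon>0$, then $\mathbb EZ_t^p\le Kt^\varepsilon$ for $t\geq1$;*

*(b) if $\beta>\beta_c$, then $\mathbb E\sqrt{Z_t}$ decays faster than every power of $t$.*

*Proof.* For $d\le2$, the operator $\Delta+\beta^2R$ has a positive eigenvalue for every $\beta>0$ [22]. By (2.1), $\Lambda(2)>0$, and Lemma 3.2 applies.

Let $d\ge3$. For $\beta<\beta'$, the variable $Z^\beta_t$ is the image of $Z_t^{\beta'}$ under the Mehler operator with correlation $\beta/\beta'$. This operator is a contraction from $L^{q'}$ to $L^q$ when $(q-1)\beta^2\le(q'-1)\beta'^2$ [21]. Thus $\beta^2(q^*-1)$ is nonincreasing.

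It follows that $\beta_c=\sup\{\beta:q^*\ge1+2/d\}$ lies in $[\beta_2,\beta_2\sqrt{d/2}]$, and Lemma 3.2 applies above it. By (2.2), $\Lambda$ is continuous in $\beta$, so $q^*$ is left continuous and $q^*(\beta_c)\ge1+2/d$. Strict inequality would contradict Lemma 3.3. Hence $q^*(\beta_c)=1+2/d$, and so $\beta_c>\beta_2$.

On $[\beta_2,\beta_c]$ the function $q^*$ is strictly decreasing. Lemma 3.3 then gives right continuity on $[\beta_2,\beta_c)$. Claim (a) is Lemma 3.1, extended to $\beta<\beta_2$ by (2.2). ∎

*Remark 3.6.* For $\beta<\beta_c$, Lemma 3.3 and (2.2) show that $Z$ is uniformly integrable, so $P_0\ll P$ on $\mathcal G_\infty$. For $\beta>\beta_c$ the two laws are singular, by (b). This is the sense in which $\beta_c$ is the detection threshold.

## 4. Convergence of $V^n$

Write $\psi_{s,t}=Q_{s,t}1$. The relative effect at time $T$ of an error made at $(s,x)$ is measured by
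$$J_s(x)=\frac{\psi_{s,T}(x)}{\langle\pi_s,\psi_{s,T}\rangle}=\psi_{s,T}(x)\frac{Z_s}{Z_T}.$$
For a functional $F\geq0$ of $Y$ and of the path up to time $s$, Bayes' formula reads
$$\mathbf E[M_{0,s}(\omega)\psi_{s,T}(\omega_s)F(\omega)]=Z_T\,\mathbb E_0[F(X)\mid\mathcal G_T].\tag{4.1}$$
We call a quantity *negligible* if it is $O(n^{-r})$ for every $r$.

**Lemma 4.1.** *Let $0<\theta<\tau$, $\varepsilon>0$ and $T\le n$. There are events $\Omega_n\in\mathcal G_T$ with $P_0(\Omega_n)\to1$ and*
$$\sup_{s\le T}\mathbb E_0[J_s(X_s)^\theta;\Omega_n]\le Kn^\varepsilon .$$

*Proof.* It suffices to obtain a fixed multiple of $\varepsilon$ in the exponent.

Suppose $\beta\le\beta_c$. Let $\Omega_n=\{\sup_{s\le T}Z_s\le n^\varepsilon,\ Z_T\ge n^{-\varepsilon}\}$. Doob's inequality and Theorem 3.5(a) give
$$P_0(\Omega_n^c)\le Kn^{-\varepsilon\theta}\,\mathbb EZ_T^{1+\theta}+n^{-\varepsilon}\to0 .$$
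On $\Omega_n$ we have $J_s\le n^{2\varepsilon}\psi_{s,T}$. Also $\mathbb E_0\psi_{s,T}(X_s)^\theta=\mathbb EZ_{T-s}^{1+\theta}\le Kn^\varepsilon$, and the claim follows.

Suppose now $\beta>\beta_c$. Here all moments of $Z$ of order above one grow exponentially, and we use the localization of $\pi_s$ instead. No exceptional event is needed.

*Step 1: nearby starting points.* For $0<a\le1$, $|x-x'|\le\sqrt d$ and all $t$, we claim
$$\mathbb E[\psi_{0,t}(x)^{1+a}\psi_{0,t}(x')^{-a}]\le K.\tag{4.2}$$
Let $\omega$ start at $x$, and put $\omega'_r=\omega_r+(x'-x)(1-r)^+$. Then $\psi_{0,t}(x')=\mathbf E[DM_{0,t}(\omega')]$, where $D=\exp((x'-x)\cdot(\omega_1-x)-\frac12|x'-x|^2)$. Since $(u,v)\mapsto u^{1+a}v^{-a}$ is convex, the left side of (4.2) is at most
$$\mathbf E\Big[D^{-a}\,\mathbb E\big(M_{0,t}(\omega)^{1+a}M_{0,t}(\omega')^{-a}\big)\Big]=\mathbf E\Big[D^{-a}\exp\Big(\tfrac{a(1+a)}2\int_0^t|h(\omega_r)-h(\omega'_r)|_H^2dr\Big)\Big].$$
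The two paths agree after time $1$, so this is bounded.

Put $\psi=\psi_{s,T}$. By (4.1),
$$\mathbb E_0J_s(X_s)^\theta=\mathbb E\big[Z_s\langle\pi_s,\psi^{1+\theta}\rangle\langle\pi_s,\psi\rangle^{-\theta}\big].$$
For each cube, Jensen's inequality gives $\langle\pi_s,\psi\rangle^{-\theta}\le\pi_s[k]^{-1-\theta}\int_{C_k}\psi^{-\theta}d\pi_s$. Under $P$, the function $\psi$ is independent of $\mathcal G_s$. Splitting $\langle\pi_s,\psi^{1+\theta}\rangle$ into cubes and using (4.2), we get
$$\mathbb E_0J_s(X_s)^\theta\le K\,\mathbb E_0\sum_k\pi_s[k]^{1-\theta}.\tag{4.3}$$

*Step 2: locating the signal.* Let $t=n^\varepsilon$ and fix a large $r$. We construct a $\mathcal G_s$-measurable $\hat X$ with
$$P_0(|X_s-\hat X|>2t+2)\le Kn^{d-r}.\tag{4.4}$$
If $s\le t$, take $\hat X=0$. Otherwise, for $k\in\mathbb Z^d$ with $|k|\le n$, let
$$\Theta_k=\mathbf E\Big[M_{s-t,s}(\omega);\ \sup_{[s-t,s]}|\omega-k|\le t\ \Big|\ \omega_{s-t}=k\Big].$$
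Let $\hat X$ be the first $k$, in a fixed order, with $\Theta_k>n^r$, and $0$ if there is none.

Given $X_{s-t}=x\in C_k$, the probability that $\Theta_k\le n^r$ equals $\mathbb E[\psi_{s-t,s}(x);\Theta_k\le n^r]$. By the Cauchy–Schwarz inequality and (4.2), its square is at most
$$K\,\mathbb E[\psi_{s-t,s}(k);\Theta_k\le n^r]\le K\,\mathbf P\Big(\sup_{[0,t]}|\omega|>t\Big)+Kn^{r/2}\,\mathbb E\sqrt{Z_t}.$$
This is negligible by Theorem 3.5(b).

On the other hand, suppose $X$ stays at distance more than $t+2$ from $k$ during $[s-t,s]$. Then $\Theta_k$ sees only $W$, so its conditional mean given $X$ is at most $1$. The probability that some such $k$ has $\Theta_k>n^r$ is therefore at most $Kn^{d-r}$.

Outside an event of negligible probability, $|X_{s-t}|\le n/2$ and $X$ oscillates by at most $t$ on $[s-t,s]$. This proves (4.4).

*Step 3: conclusion.* In (4.3), the cubes within distance $2t+2$ of $\hat X$ contribute at most $Kt^d$. By (4.4) and Jensen's inequality, the other cubes with $|k|\le n$ contribute at most $Kn^{d+(d-r)(1-\theta)}$, which is bounded for large $r$. The remaining cubes contribute at most $\sum_{|k|>n}P_0(X_s\in C_k)^{1-\theta}\le K$. ∎

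We next expand one step of the algorithm; compare Lemma 3.1 of [9]. Write $\pi_th=\langle\pi_t,h\rangle\in H$. A random variable is $O(\delta^a)$ if, for each $p<\infty$, its conditional $L^p$ norm given the past at time $t_j$ is at most $K_p\delta^a$.

**Lemma 4.2.** *Let $\Delta W=W_{t_{j+1}}-W_{t_j}$ and $\bar h=\pi^n_{t_j}h$. Under $P_0$,*
$$\bar M_{j+1}=1+\langle\bar h,\Delta W\rangle+O(\delta),\qquad Z_{t_{j+1}}/Z_{t_j}=1+\langle\pi_{t_j}h,\Delta W\rangle+O(\delta),$$
*and the reciprocals of both variables are $O(1)$. Moreover*
$$\tilde M^i_{j+1}=1+O(\sqrt\delta),\qquad\gamma^i_{j+1}=|\langle h(X^i_{t_j})-\bar h,\Delta W\rangle|+O(\delta).$$
*The same holds under $P$, with $Y$ in place of $W$.*

*Proof.* The map $h$ is bounded and Lipschitz. So for a Brownian path started at $x$ at time $t_j$,
$$\log M_{t_j,t_{j+1}}=\langle h(x),\Delta W\rangle+O(\delta).$$
Given the path and the signal, this logarithm is Gaussian, with mean and variance bounded in absolute value by $\beta^2\delta$. Exponentiate and average over the particles, or over paths started from $\pi_{t_j}$. Jensen's inequality controls the reciprocals. Division gives $\tilde M^i_{j+1}-1=\langle h(X^i_{t_j})-\bar h,\Delta W\rangle+O(\delta)$. Finally, $\big|\gamma-|\tilde M-1|\big|\le|\tilde M-1|^2$. ∎

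The mass $\langle V^n_t,1\rangle$ is a $P$-martingale, and $dP_0/dP=Z_t$ on $\mathcal H_t$. Hence
$$\mathcal L_t=\langle V^n_t,1\rangle/Z_t$$
is a positive $(\mathcal H_t)$-martingale of mean one under $P_0$. The population size $m_j$ is a martingale under both laws. It is never zero, since some $\tilde M^i_j$ is at least $1$.

**Theorem 4.3.** *Let $0\le\alpha<1$ and $T\le N^{\tau-\varepsilon_0}$ for some $\varepsilon_0>0$. Then, with the supremum over Borel functions,*
$$\sup_{|f|\le1}\mathbb E_0\left[\frac{|\langle V^n_T-V_T,f\rangle|}{Z_T}+|\langle\pi_T^n-\pi_T,f\rangle|\right]\to0 .$$

*Proof.* Fix $\theta\in(0,\tau)$ with $\theta>\tau-\varepsilon_0$, and a small $\varepsilon>0$. Write
$$\langle V^n_T-V_T,f\rangle=\sum_{s=1}^T\langle V^n_s-V^n_{s-1}Q_{s-1,s},\,Q_{s,T}f\rangle=I_1+I_2,$$
where in $I_1$ the test function is replaced by $g_s=1_{\{J_s\le N\}}Q_{s,T}f$. By (1.1), (4.1) and Lemma 4.1,
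$$\mathbb E_0[|I_2|/Z_T;\Omega_n]\le2\sum_sP_0(J_s(X_s)>N,\ \Omega_n)\le Kn^\varepsilon TN^{-\theta}.\tag{4.5}$$

To treat $I_1$ we first control the particle masses. By Lemma 4.2, $\mathbb E_0(m_j-m_{j-1})^2\le Kn\sqrt\delta$. Hence
$$\mathbb E_0\max_{t_j\le T}(m_j/n-1)^2\le KT/N\to0.\tag{4.6}$$
The maximal inequality gives $P_0(\sup_t\mathcal L_t>n^\varepsilon)\le n^{-\varepsilon}$. For $s-1\le t_j\le s$, Jensen's inequality bounds all moments of $Z_{t_j}/Z_s$, as in Lemma 4.2. The expected total number of particle steps is polynomial in $n$. Since $\eta_j=\mathcal L_{t_j}Z_{t_j}/m_j$, union bounds show that, with probability tending to one,
$$\eta_j\le\bar\eta_s:=n^{3\varepsilon-1}Z_s\quad\text{and}\quad\max_i|\tilde M^i_j-1|\le n^\varepsilon\sqrt\delta\qquad\text{whenever }s-1\le t_j\le s\le T.\tag{4.7}$$

Fix $s$ and put $u_j=Q_{t_j,s}g_s$. The $s$-th term of $I_1$ is the sum, over $s-1<t_j\le s$, of
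$$D_j=\eta_{j-1}\sum_i\big(M_j^iu_j(X^i_{t_j})-u_{j-1}(X^i_{t_{j-1}})\big)\quad\text{and}\quad D_j'=\eta_j\sum_i(\xi^i_j-\tilde M^i_j)u_j(X^i_{t_j}).$$
Replace $D_j$ by zero if $\eta_{j-1}>\bar\eta_s$, and $D'_j$ by zero if (4.7) fails for this $j$ and $s$. Call the resulting total $\bar I_1$. Then $P_0(\bar I_1\neq I_1)\to0$, uniformly in $f$.

Given $Y$, the modified terms are martingale differences, and each is a sum of conditionally independent centred variables. Write $M_j=M_{t_{j-1},t_j}(\omega)$. By (1.1) and the inequality $\gamma\le\tilde M|\tilde M-1|$, their second moments given $Y$ are at most
$$\bar\eta_s\,\mathbf E\big[M_{0,t_j}M_j\,u_j(\omega_{t_j})^2-M_{0,t_{j-1}}u_{j-1}(\omega_{t_{j-1}})^2\big]\quad\text{and}\quad\bar\eta_sn^\varepsilon\sqrt\delta\;\mathbf E\big[M_{0,t_j}u_j(\omega_{t_j})^2\big].$$
The first expression telescopes in $j$ once $M_j$ is replaced by $1$. Also $u_j(y)^2\le\mathbf E[M_{t_j,s}^2g_s(\omega_s)^2\mid\omega_{t_j}=y]$. So the sum of both expressions over $j$ is at most
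$$\bar\eta_s\,\mathbf E[M_{0,s}\,g_s(\omega_s)^2\,\Xi_s],\qquad\Xi_s=1+\sum_{s-1<t_j\le s}\big(|M_j-1|+n^\varepsilon\sqrt\delta\big)M_{t_j,s}.$$
Since $g_s^2\le\psi_{s,T}J_s1_{\{J_s\le N\}}Z_T/Z_s$, formula (4.1) gives
$$\mathbb E_0[\bar I_1^2/Z_T^2;\Omega_n]\le n^{3\varepsilon-1}\sum_s\mathbb E_0\big[\Xi_s(X)J_s(X_s);\ J_s(X_s)\le N,\ \Omega_n\big].$$
Every $L^p(P_0)$ norm of $\Xi_s(X)$ is at most $K_pn^\varepsilon\delta^{-1/2}$. The contribution of $\{\Xi_s>n^{2\varepsilon}\delta^{-1/2}\}$ is therefore negligible. By Lemma 4.1, the remainder is at most
$$n^{5\varepsilon}N^{-1}\cdot T\cdot KN^{1-\theta}n^\varepsilon=Kn^{6\varepsilon}TN^{-\theta}.$$

For small $\varepsilon$, this bound and (4.5) tend to zero. Thus $\langle V^n_T-V_T,f\rangle/Z_T\to0$ in probability, uniformly in $f$. Taking $f=1$, Scheffé's lemma gives $\mathbb E_0|\mathcal L_T-1|\to0$. The relative errors are dominated by $\mathcal L_T+1$, so they converge in mean. Finally, $|\langle\pi^n_T,f\rangle-\langle V^n_T,f\rangle/Z_T|\le|\mathcal L_T-1|$. ∎

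## 5. A breakdown theorem

We start with a bound that does not depend on the branching mechanism. An *unbiased online scheme* is a sequence of random finite measures $\mathcal V_0=\delta_0,\mathcal V_1,\dots$ with two properties. First, $\mathcal V_s$ is a function of $(Y_r)_{r\le s}$ and of auxiliary randomness independent of $(X,Y)$. Second,
$$\mathbb E[\mathcal V_{s+1}\mid Y,\mathcal V_0,\dots,\mathcal V_s]=\mathcal V_sQ_{s,s+1}.$$
This allows unequal weights, guided proposals, and adaptive or spatially correlated resampling.

**Theorem 5.1.** *Let $d\geq3$, $\beta\le\beta_c$, and $T\ge n^{\tau+\varepsilon_0}$ for some $\varepsilon_0>0$. Let $\mathcal V^n$ be unbiased online schemes with at most $n$ atoms at each integer time. Then, for every $r$,*
$$T^r\langle\mathcal V^n_T,1\rangle/Z_T\to0\quad\text{in }P_0\text{-probability}.$$

*Proof.* Put $z_s=\langle\mathcal V^n_s,1\rangle$. Under $P$, the measures $\mathcal V^n_0,\dots,\mathcal V^n_s$ are independent of the noise after time $s$. Apply Jensen's inequality given these measures and $Y$. Then apply Lemma 2.5 with $L=n$ and $\ell=\lceil A\log n\rceil$. Since $\bar q-1=\tau$,
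$$\mathbb E[\sqrt{z_{s+\ell}}\mid\mathcal V^n_0,\dots,\mathcal V^n_s]\le(1-n^{-\tau-\varepsilon_0/2})\sqrt{z_s}.$$
Hence $\mathbb E\sqrt{z_T}\le e^{-T^c}$ for large $n$. For any event $B$ determined by $\mathcal G_T$ and the auxiliary randomness,
$$P_0(z_T>T^{-r}Z_T,\ B)\le\mathbb E[Z_T;Z_T>T]+T^{(r+1)/2}\,\mathbb E[\sqrt{z_T};B].\tag{5.1}$$
The first term tends to zero by Theorem 3.5(a). Taking $B$ to be the whole space completes the proof. ∎

For the hybrid filter we must replace $n$ by $N$. This requires a lower bound on the branching noise. In the next lemma, means are conditional on $\mathcal H_{t_j}$, under either $P$ or $P_0$.

**Lemma 5.2.** *Fix $\kappa>0$ and suppose $|\pi^n_{t_j}h|_H\le\beta-\kappa$. Select $y\ge1$ of the particles alive at time $t_j$. Let $\mu$ be the sum of their $\tilde M^i_{j+1}$, and $y'$ the number of their offspring. Let $\zeta>0$ be known just before the branching, with $\zeta=1+O(\sqrt\delta)$, and suppose $\zeta\mu$ has mean $y$. Then, for small $\delta$, the mean of $\sqrt{\zeta y'/y}$ is at most $1-c\sqrt\delta/y$.*

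*Proof.* Just before the branching, $y'$ has conditional mean $\mu$ and variance $\sum\gamma^i_{j+1}$, and $y'\le\mu+y$. By the identity in (2.5), the corresponding mean of $\sqrt{y'}$ is at most
$$\sqrt\mu-\frac{\sum\gamma^i_{j+1}}{8\sqrt\mu\,(\mu+y)}.$$
Since $|h(x)|_H=\beta$ for every $x$, Lemma 4.2 shows that each $\gamma^i_{j+1}$ has mean at least $c\sqrt\delta$. It also shows that $\{\zeta\ge\frac12,\ \mu\le2y\}$ fails with probability at most $K\delta$. As $\gamma^i_{j+1}\le1$, the sum $\sum\gamma_{j+1}^i$ restricted to this event has mean at least $cy\sqrt\delta$. The mean of $\sqrt{\zeta\mu/y}$ is at most $1$, and the claim follows. ∎

**Theorem 5.3.** *Let $0<\alpha<1$ and $T\ge N^{\tau+\varepsilon_0}$ for some $\varepsilon_0>0$. Then $T^r\mathcal L_T\to0$ in $P_0$-probability, for every $r$.*

*Proof.* The event $B=\{\max_{t_j\le T}m_j\le n\log n\}$ has $P_0$-probability at least $1-1/\log n$.

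*Case $\beta\le\beta_c$.* We work under $P$. The aim is to show that within one unit of time the particles gather in roughly $N$ cubes. Start at an integer time, relabelled $0$, from any configuration of at most $n\log n$ particles. Let $z_t$ be the total mass divided by its initial value. Let $\sigma$ be the first $t_j<1$ with $|\pi^n_{t_j}h|_H>\beta/2$, and $\sigma=1$ if there is none. If $\sigma<1$, then $\iint R(x-y)\pi^n_\sigma(dx)\pi^n_\sigma(dy)>\frac14$, so some cube has $\pi^n_\sigma$-mass at least $c$.

Fix a small $\varepsilon\in(0,\alpha)$ and put $y_*=n^{-\varepsilon}\delta^{-1/2}$. Let $y_j$ be the number of descendants of a given initial particle, and let $b_j=\eta_j/\eta_0$. The process $1/b_j$ is a submartingale with mean at most $e^{\beta^2}$ for $t_j\le1$. So the event $E=\{\min_{t_j\le1}b_j\ge n^{-\varepsilon}\}$ has probability tending to one.

The process $b_jy_j$ is a martingale of mean one. Hence the probability that $E$ occurs and $y_j>y_*$ for some $t_j\le1$ is at most $n^{2\varepsilon}\sqrt\delta$. While $t_j<\sigma$ and $1\le y_j\le y_*$, Lemma 5.2 with $\zeta=\bar M_{j+1}$ shows that $\sqrt{b_jy_j}$ contracts in mean by the factor $1-c\sqrt\delta/y_*$. Therefore
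$$P(y_{1/\delta}\ge1,\ \sigma=1,\ E)\le n^{2\varepsilon}\sqrt\delta+n^{\varepsilon/2}e^{-cn^\varepsilon}.$$
So, with probability tending to one, either $\sigma<1$ or at most $Nn^{3\varepsilon}$ families survive to time $1$. By (1.1), the part of $z_1$ carried by particles farther than $n^{\varepsilon/d}$ from their ancestor has mean tending to zero.

Put $L=Nn^{5\varepsilon}$. We have shown that, with probability tending to one uniformly in the starting configuration, either $z_\sigma<\frac12$ or $\pi^n_\sigma$ gives mass at least $c$ to a union of at most $L$ cubes. In the first event use (2.5). In the second, apply (1.1), Jensen's inequality and Lemma 2.5 from time $\sigma$ on. With $\ell=\lceil A\log L\rceil$, this gives
$$\mathbb E\sqrt{z_{1+\ell}}\le\mathbb E\sqrt{z_{\sigma+\ell}}\le1-cL^{-\tau-\varepsilon}.$$
Iterate over blocks of length $1+\ell$, for as long as the population stays below $n\log n$. For small $\varepsilon$ we obtain $\mathbb E[\langle V^n_T,1\rangle^{1/2};B]\le e^{-T^c}$, and (5.1) applies.

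*Case $\beta>\beta_c$.* Now $\tau=1$, and we work under $P_0$. We first check that
$$\lim_{\kappa\to0}\ \sup_{t\ge1}P_0(|\pi_th|_H>\beta-2\kappa)=0.\tag{5.2}$$
Under the law $M_{0,t-1}(X)\,dP$, the increment $X_t-X_{t-1}$ is independent of $(X_{t-1},Y)$. Up to time $t$, the density of $P_0$ with respect to this law has second moment $e^{\beta^2}$. By the Cauchy–Schwarz inequality,
$$\mathbb E_0\,\pi_t^{\otimes2}(|x-y|\le a)=\mathbb E_0\,\pi_t(\{x:|x-X_t|\le a\})\le Ka^{d/2}.$$
Since $|\pi_th|^2_H=\beta^2\iint R(x-y)\pi_t(dx)\pi_t(dy)$ and $\sup_{|x|\ge a}R(x)<1$, this proves (5.2).

Call step $j$ *good* if $|\pi_{t_j}h|_H\le\beta-2\kappa$ and $m_j\le n\log n$. We have
$$\mathcal L_{t_{j+1}}/\mathcal L_{t_j}=\zeta\,m_{j+1}/m_j,\qquad\zeta=\bar M_{j+1}Z_{t_j}/Z_{t_{j+1}}=1+\langle\pi^n_{t_j}h-\pi_{t_j}h,\Delta W\rangle+O(\delta),$$
and $\zeta$ has conditional mean one given $\mathcal H_{t_j}$. At a good step there are two possibilities. If $|\pi^n_{t_j}h-\pi_{t_j}h|_H\ge\kappa$, the identity in (2.5) bounds the conditional mean of $\sqrt\zeta$ by $1-c\delta$. Otherwise Lemma 5.2 applies to the whole population. In both cases
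$$\mathbb E_0\big[(\mathcal L_{t_{j+1}}/\mathcal L_{t_j})^{1/2}\mid\mathcal H_{t_j}\big]\le1-\frac{c\,\delta}{N\log n}.$$
At other steps this mean is at most $1$. If $g$ is the number of good steps before $T$, it follows that
$$\mathbb E_0\Big[\sqrt{\mathcal L_T}\,\exp\Big(\frac{c\,\delta g}{N\log n}\Big)\Big]\le1.$$
By (5.2) and Markov's inequality, $\liminf_nP_0(\delta g\ge T/2)$ is as close to one as we wish when $\kappa$ is small. Since $T/(N\log n)\ge T^c$, the theorem follows. ∎

We close by expressing both results in terms of the normalized filter. The estimate of the noiseless image at time $t$ is $\pi^n_th$, and its accumulated error is
$$\mathcal R_T=\int_0^T|\pi^n_th-\pi_th|^2_H\,dt .$$

**Theorem 5.4.** *Let $0<\alpha<1$ and $\varepsilon>0$. In $P_0$-probability, $\mathcal R_T\to0$ if $T\le n^{(1-\alpha)\tau-\varepsilon}$, and $\mathcal R_T\to\infty$ if $T\ge n^{(1-\alpha)\tau+\varepsilon}$.*

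*Proof.* Let $m(t)$ be the population size at time $t$. The $j$-th branching multiplies $\mathcal L$ by $m_j/m_{j-1}$. Itô's formula between branchings therefore gives
$$\log\frac{n\mathcal L_t}{m(t)}=\int_0^t(\pi^n_sh-\pi_sh)(dY_s-\pi_sh\,ds)-\tfrac12\mathcal R_t=B(\mathcal R_t)-\tfrac12\mathcal R_t,$$
where $B$ is a real Brownian motion obtained by time change.

In the first regime, the left side tends to zero in probability, uniformly on $[0,T]$, by Theorem 4.3, Doob's inequality and (4.6). This forces $\mathcal R_T\to0$. In the second regime, its value at $T$ tends to $-\infty$, by Theorem 5.3 and $m(T)\ge1$. This forces $\mathcal R_T\to\infty$. ∎

*Remark 5.5.* The results identify the exponent of the lifetime, and leave open what happens within a factor $n^{o(1)}$ of it. Theorem 5.1 uses unbiasedness in an essential way: for $\beta<\beta_c$ the likelihood $Z_t$ converges, so a biased estimate of it may simply be frozen. For $\beta>\beta_c$ we have determined the lifetime of the hybrid filter, but we do not claim that it is the longest possible among all schemes.
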